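# Strong Approximation of Stochastic Recursive Algorithms Driven by Coin Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Langevin-type recursion that starts at a point and uses finitely valued noise has a purely atomic law. We show that, for almost every smooth periodic drift, in every dimension, and for every small stepsize $a$, this law after $n$ steps agrees with that of the associated diffusion, with relative error $O(a)$, on all cubes of side at least $e^{-cn}$. The estimate holds from every starting point, uniformly over times $na$ bounded away from zero. Its resolution is optimal up to the constant $c$. As a consequence, the recursion has a unique invariant law, whose density has at least a constant times $1/a$ derivatives. The Kullback–Leibler divergence between this law and the invariant law of the diffusion is $O(a^2)$ in either order.

**Key Words.** Stochastic algorithms, constant stepsize, discrete noise, local limit theorems, smoothness of invariant measures, prevalence.

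## 1. Introduction

Borkar and Mitter (Ref. 1) considered the recursion

$$X_{k+1}=X_k+a\,(h(X_k)+M_k)+\sqrt a\,bW_k, \tag{1}$$

a constant stepsize form of the global optimization algorithm of Ref. 2. Here, $M_k$ is measurement noise and $W_k$ is injected Gaussian noise. They compared (1) with the diffusion

$$dX(t)=h(X(t))\,dt+b\,dW(t). \tag{2}$$

Their point was that the approximation holds for densities and in information theoretic divergence, and not only weakly. Quantitative results of this kind are now central to the analysis of stochastic gradient Langevin dynamics (Ref. 3). A divergence bound of order $a^2$, uniform in time, is given in Ref. 4.

Weak approximation is insensitive to the shape of the noise. One may replace $W_k$ by a vector of fair signs (Ref. 5), which is natural for the hard-wired implementations that motivate Ref. 1. We ask whether strong approximation survives this replacement.

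There are two obstacles. The law of $X_n$ is now atomic. Moreover, for $h=0$ and $M_k=0$, it lives on a lattice of mesh of order $\sqrt a$, so that it bears no resemblance to the diffusion at finer scales.

We show that this lattice behavior is exceptional. For almost every smooth drift on the torus, every small $a$, and every $n\ge T_0/a$,

$$\left|\frac{P(X_n\in I)}{P(X(na)\in I)}-1\right|\le Ca\quad\text{for every cube $I$ of side at least } e^{-cn}. \tag{3}$$

Thus, the algorithm turns its coin flips into a proportional number of correctly distributed binary digits. Letting $n\to\infty$ gives a unique invariant law with a highly differentiable density, and a divergence bound of order $a^2$. No convexity or contraction is assumed, and no small stepsize is excluded. "Almost every" is meant in the sense of prevalence (Ref. 6), and the result also holds within the class of gradient drifts.

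For non-Gaussian noise, earlier work gives bounds for smooth test functions (Ref. 5) or in Wasserstein distance (Ref. 7). These resolve only scales that are polynomial in $a$. The local limit theorems of Konakov and Mammen (Ref. 8) and the total variation bounds of Bally and Rey (Ref. 9) need noise with an absolutely continuous component.

With finitely valued noise, even the existence of an invariant density is delicate. On the line, $h(x)=-x$ gives the Bernoulli convolutions, treated for almost every parameter by Erdős and Solomyak (Refs. 10 and 11). See Ref. 12 for recent explicit examples, and Ref. 13 for smooth self-similar measures in dimension at least three. For nonlinear maps, absolute continuity is known for typical parameters in certain one-dimensional families (Ref. 14) and under expansion hypotheses (Refs. 15 and 16). Ref. 17 gives related spectral estimates for volume-preserving maps. We know of no earlier estimate of the type (3) for a diffusion approximation with discrete noise.

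We bound the Fourier transform of $X_n$ by averaging over perturbations of the drift. Averaging over a parameter is the idea behind the transversality method (Ref. 11). Localized perturbations along orbits were used to obtain generic regularity of densities in Refs. 18 and 19. Such perturbations lose their effect when an orbit returns very close to itself, a difficulty familiar from the work of Kaloshin and Hunt (Ref. 20). Our main step controls these returns by a two-stage bootstrap. Its first stage counts coincidences in a graph, in the spirit of Broder and Shamir (Ref. 21).

Section 2 gives the assumptions and the averaging lemmas. Section 3 proves the Fourier estimate. Section 4 deduces (3) and its consequences.

## 2. Preliminaries

We work on the torus $\mathbb T^d=R^d/Z^d$, $d\ge1$, which makes stability conditions unnecessary. The distance there is written $|x-y|$. Trajectories are lifted to $R^d$ when we differentiate them or take scalar products. Fix $b>0$ and put $\epsilon=\sqrt a$.

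**(A1)** $M_k=H_k(X_k)$, where the pairs $(H_k,W_k)$ are i.i.d., are independent of $X_0$, and take finitely many values. Each $H_k$ is a $C^\infty$ vector field with mean zero. The vector $W_k$ is independent of $H_k$ and has mean zero, identity covariance, and vanishing third moments.

This covers fair signs together with minibatch gradients from a finite data set.

To describe the drift, let $\varphi_\nu(x)=\cos(2\pi\nu\cdot x)+\sin(2\pi\nu\cdot x)$, $\nu\in Z^d$. These functions form an orthonormal basis. Put

$$\langle\nu\rangle=3+|\nu|,\qquad s_\nu=\langle\nu\rangle^{-\log\log\langle\nu\rangle}.$$

**(A2)** $h=h_0-\nabla V_\theta$, where $h_0$ is any $C^\infty$ vector field and $V_\theta=\sum_\nu s_\nu\theta_\nu\varphi_\nu$. The $\theta_\nu$ are i.i.d. with a compactly supported $C^\infty$ density.

The parameter $\theta$ is drawn once and then frozen. The support of its coordinates may be arbitrarily small. Since $s_\nu$ decays faster than any power, $V_\theta$ ranges over a compact subset of $C^\infty$. A property that holds for every $h_0$ and almost every $\theta$ is therefore prevalent among smooth drifts. Taking $h_0=-\nabla U_0$ shows that it is also prevalent among smooth potentials.

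We write $\mathbf P,\mathbf E$ for averages over $\theta$, and $P,E$ for averages over the noise with $\theta$ fixed. A subscript $x$ means $X_0=x$. Unless stated otherwise, the positive constants $c,C,a_0$ depend only on $d$, $b$, $h_0$, and the laws in (A1) and (A2). We always take $a\le a_0$, decreasing $a_0$ finitely many times.

The values $\zeta=(H,W)$ of the noise are called letters, and $z$ denotes their number. Each letter defines a diffeomorphism

$$F_\zeta(x)=x+a(h+H)(x)+\epsilon bW.$$

Both $F_\zeta$ and its inverse are 2-Lipschitz. For a word $w$ of length $n$, let $X^w$ be the endpoint of the corresponding trajectory $X_0=x,X_1,\dots,X_n$. For a function $\Phi$ of $\theta$, put $\partial_\nu\Phi=\partial\Phi/\partial\theta_\nu$ and $D\Phi=(\partial_\nu\Phi)_\nu$, with the $\ell^2$ norm.

**Lemma 2.1.** If $w$ has length $n\ge1$ and $na\le T$, then, for $j\geq1$,

$$|\partial_{\nu_1}\cdots\partial_{\nu_j}X^w|\le C_je^{CjT}(s_{\nu_1}\cdots s_{\nu_j})^{1/2}.$$

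The first derivatives of $X^w$ and $DX^w$ in $(\epsilon,x)$ are bounded by $Cne^{CT}$.

**Proof.** Note that $\|s_\nu\varphi_\nu\|_{C^j}\le C_js_\nu^{1/2}$. A $\theta$-derivative of order $j$ of $X_t$ satisfies a linear recursion with matrix $I+O(a)$. The forcing is $a$ times a sum of products of derivatives of $h+H$ and lower-order derivatives of $X_t$, the latter having total order at most $j$. Induction on $j$ and the discrete Gronwall inequality give the first claim. The second follows in the same way, since differentiation in $\epsilon$ produces forcing terms with coefficient $O(1)$ in place of $a$. □

For a smooth function $\psi=\sum\psi_\nu\varphi_\nu$, let $\|\psi\|_*^2=\sum\psi_\nu^2/s_\nu^2$. Let $D_\psi$ denote the derivative when $V_\theta$ is varied in the direction $\psi$. If $\|\psi\|_*<\infty$, then $D_\psi\Phi$ is the scalar product of $D\Phi$ with a vector of norm $\|\psi\|_*$. For a unit vector $u$, the chain rule gives

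$$D_\psi(u\cdot X^w)=-a\sum_{t<n}u_t\cdot\nabla\psi(X_t),\qquad u_t=\Big(\frac{\partial X_n}{\partial X_{t+1}}\Big)^Tu. \tag{4}$$

Here, $u_{n-1}=u$ and $u_{t-1}=(I+O(a))u_t$.

Fix a function $\chi$ of Gevrey class 2 that equals 1 on the unit ball and vanishes outside the ball of radius 2. A test potential with center $y$, unit direction $u$, and radius $\ell\le1/8$ is a function

$$\psi(x)=\frac{\ell}{p}\Big(\frac{u\cdot(x-y)}{\ell}\Big)^p\chi\Big(\frac{x-y}{\ell}\Big),\qquad p\in\{1,2\}.$$

We call it linear if $p=1$ and quadratic if $p=2$.

**Lemma 2.2.** If $L\ge3$, a test potential of radius $\ell\ge e^{-L}$ satisfies $\|\psi\|_*\le\exp(CL\log L)$.

**Proof.** The Gevrey property gives $|\psi_\nu|\le C\exp(-c(\ell|\nu|)^{1/2})$. The terms with $|\nu|\le e^{2L}$ contribute at most $\exp(CL\log L)$. For the others, $(\ell|\nu|)^{1/2}\ge|\nu|^{1/4}$, so their sum is bounded. □

Put $\kappa=2d+3$. By a difference, we mean a function $u\cdot(X^w-X^{w'})$, where $|u|=1$ and both trajectories start at $x$.

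Let $\Phi=(\Phi_1,\dots,\Phi_k)$, $k\le\kappa$, be differences formed from words of length at most $T/a$. Let $\Gamma$ be the Gram matrix of the vectors $D\Phi_i$, and let $g=\det\Gamma$. By Lemma 2.1, there is a constant $\Lambda$ for which the $\theta$-derivatives of order $j$ satisfy

$$|\partial^jg|\le C_je^{j\Lambda T}\quad(j\ge1),\qquad |\partial^j(\operatorname{adj}(\Gamma)\,\partial_\nu\Phi)|\le C_je^{(j+1)\Lambda T}s_\nu^{1/2}\quad(j\ge0). \tag{5}$$

Fix a smooth function $\beta:R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals 1 on $[1,\infty)$.

**Lemma 2.3.** Let $0<\delta\le1$ and $A=e^{\Lambda T}/\delta$.

(i) Suppose that $G(\theta)$ vanishes where $g<\delta/2$ and that $|\partial^jG|\le C_jA^j$ for $j\ge0$. Then, for every $N$ and every $\lambda\ne0$,

$$|\mathbf E[Ge^{i\lambda\cdot\Phi}]|\le C'_N(A^2/|\lambda|)^N.$$

(ii) For $\rho>0$,

$$\mathbf P\big(g\ge\delta,\ \operatorname{dist}(\Phi_i,Z)\le\rho\text{ for all }i\big)\le C(A^2\rho)^k.$$

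**Proof.** Put $v_\nu=|\lambda|^{-1}\lambda^T\Gamma^{-1}\partial_\nu\Phi$. Then

$$\sum_\nu v_\nu\partial_\nu e^{i\lambda\cdot\Phi}=i|\lambda|e^{i\lambda\cdot\Phi}.$$

By (5), $|\partial^jv_\nu|\le C_jA^{j+1}s_\nu^{1/2}$ on the support of $G$. Insert this identity and integrate by parts $N$ times. There are no boundary terms, because the density of $\theta_\nu$ is smooth and compactly supported. The term indexed by $(\nu_1,\dots,\nu_N)$ is at most

$$C'_N|\lambda|^{-N}A^{2N}(s_{\nu_1}\cdots s_{\nu_N})^{1/2}.$$

These bounds are summable, which proves (i).

For (ii), take $G=\beta(g/\delta)$ and consider the image of the measure $G\,d\mathbf P$ under $\Phi$ modulo $Z^k$. Its Fourier coefficients are bounded by $C\min\{1,(A^2/|\lambda|)^{k+1}\}$, $\lambda\in2\pi Z^k$. Hence, it has a density bounded by $CA^{2k}$. □

Write $e_\xi(x)=e^{2\pi i\xi\cdot x}$ for $\xi\in Z^d$. The next lemma reduces Fourier decay to showing that two random words rarely respond in the same way to changes in the drift.

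**Lemma 2.4.** Fix $a$, $x$, $K\ge1$, a frequency $\xi$ with $R=|\xi|\ge2$, and $n$ with $na\le(\log R)/(20\Lambda)$. Let $w,w'$ be independent random words of length $n$, and let $\Phi=R^{-1}\xi\cdot(X^w-X^{w'})$. Let $\Theta$ be the set of $\theta$ for which

$$P(\|D\Phi\|<R^{-1/20})\le R^{-K}. \tag{6}$$

Then

$$\mathbf E\big[1_\Theta\,|E_xe_\xi(X_n)|^2\big]\le C_KR^{-K}.$$

**Proof.** Here, $g=\|D\Phi\|^2$. Take $T=na$ and $\delta=R^{-1/5}$, so that $A^2\le R^{1/2}$. Define

$$Y(\theta)=E(1+g/\delta)^{-10K},\qquad G_0=1-\beta(R^KY/4).$$

On $\Theta$, we have $Y\le2R^{-K}$ and hence $G_0=1$. On the support of $G_0$, we have $Y\le4R^{-K}$. By (5), $|\partial^jY|\le C_{j,K}A^jY$. Therefore, $|\partial^jG_0|\le C_{j,K}A^j$.

Since $|E_xe_\xi(X_n)|^2=Ee^{2\pi iR\Phi}$, the quantity to be estimated is at most

$$E\big|\mathbf E[G_0\beta(g/\delta)e^{2\pi iR\Phi}]\big|+\mathbf E[G_0P(g\le\delta)].$$

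The first term is at most $C_{N,K}R^{-N/2}$ for every $N$, by Lemma 2.3(i). The second is at most $2^{10K}\mathbf E[G_0Y]\le C_KR^{-K}$. □

Finally, we recall some standard facts about (2). Let $S_t$ be its semigroup. Its transition density $p_t(x,y)$ and the density $q$ of its invariant law $\eta$ are smooth and strictly positive. There is a $\gamma>0$ such that, for each $T_0>0$, the function $p_t(x,y)-q(y)$ and all its spatial derivatives are $O(e^{-\gamma t})$ on $t\ge T_0$. The operators $S_t$ and their adjoints with respect to Lebesgue measure are bounded on each $C^j$, uniformly on bounded time intervals.

Let $Q$ be the transition operator of (1), and let $\mathcal G$ be the generator of (2). By (A1), the Taylor expansion of $Q$ in $\epsilon$ through order three is $I+\epsilon^2\mathcal G$. The expansion of $Q^*f=E[(f\circ F_\zeta^{-1})\det\nabla F_\zeta^{-1}]$ has the adjoint coefficients. Thus,

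$$\|(Q-S_a)f\|_{C^j}+\|(Q-S_a)^*f\|_{C^j}\le C_ja^2\|f\|_{C^{j+4}}. \tag{7}$$

We shall combine this with the identity

$$Q^n-S_{na}=\sum_{k=0}^{n-1}Q^k(Q-S_a)S_{(n-k-1)a}. \tag{8}$$

## 3. Smoothing on Finite Time Intervals

This section verifies (6) and deduces Fourier decay. Lemmas 3.1–3.4 deal with very high frequencies, and Lemma 3.5 with intermediate ones. We first show that $\kappa$ independent coincidences cannot occur together, whatever the stepsize and starting point. Let $u_*$ be the first coordinate vector.

**Lemma 3.1.** For almost every $\theta$, the following holds for all large integers $m$, all integers $L\ge m^2$, all $a\in[e^{-m},a_0]$, and all $x$. There do not exist differences $\Phi_1,\dots,\Phi_\kappa$, formed with $u_*$ and words of length at most $m$, and test potentials $\psi_1,\dots,\psi_\kappa$ of radii at least $e^{-2L}$, such that

$$\operatorname{dist}(\Phi_i,Z)\le5e^{-L\log^2L},\qquad |D_{\psi_i}\Phi_i|\ge e^{-L},\qquad D_{\psi_j}\Phi_i=0\quad(i<j). \tag{9}$$

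**Proof.** Put $\rho=e^{-L\log^2L}$. Under (9), the distance of $D\Phi_j$ from the span of its predecessors is at least $e^{-L}/\|\psi_j\|_*$. By Lemma 2.2, $g\ge2\delta$, where $\delta=\exp(-CL\log L)$.

Move $(\epsilon,x)$ to the nearest point of a fixed grid of mesh $\rho^2$. By Lemma 2.1, $\Phi$ and $g$ change by at most $e^{Cm}\rho^2$. At the grid point, we therefore have $g\ge\delta$ and $\operatorname{dist}(\Phi_i,Z)\le6\rho$ for all $i$.

There are at most $e^{Cm}\rho^{-2(d+1)}$ choices of the grid point and the words. By Lemma 2.3(ii), the probability that some choice has these properties is at most

$$\exp(CL\log L)\,\rho^{\kappa-2(d+1)}\le e^{-L}$$

for large $m$. Sum over $L\ge m^2$ and over $m$, and apply the Borel–Cantelli lemma. □

In Lemmas 3.2 and 3.4, $\theta$ belongs to this set of full measure, $m$ is large depending on $\theta$, and $a\in[e^{-m},a_0]$. The constants $c,C$ remain nonrandom.

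**Lemma 3.2.** For all $x,y$ and all $k\le(\log m)^{1/5}$,

$$P_x(|X_k-y|\le e^{-m^3})\le Ce^{-ck}.$$

**Proof.** Let $k\ge1$, and let $\mathcal C$ be the set of words of length $k$ that realize this event. Put

$$B=z^2\kappa,\qquad J=(B+2)^2(k+1)^2,$$

and define scales by

$$L_0=m^2,\qquad L_{j+1}=\lceil L_j\log^2L_j\rceil,\qquad\rho_j=e^{-L_j}.$$

For large $m$, we have $J\le\sqrt{\log m}$. Hence, $L_J\le m^2(10\log^2m)^J\le m^3-1$, and $\rho_J\ge2e^{-m^3}$.

*Step 1. Construction of a graph.* Take a nonempty list of at most $B+2$ words from $\mathcal C$. List the points of their trajectories as $x_0,x_1,\dots$, word by word and in order of time. Call a level $j\in\{0,\dots,J-1\}$ clean if no two listed points are at a distance in $(\rho_{j+1},\rho_j]$. There are fewer than $J$ pairs of points, so a clean level exists.

At a clean level, being within distance $\rho_{j+1}$ is an equivalence relation on the listed points. Take its classes as vertices. An ordered pair of vertices is an edge if one of the trajectories steps from the first to the second. All the trajectories start at one vertex and end at one vertex. Since $F_\zeta$ and its inverse are 2-Lipschitz, all indegrees and outdegrees are at most $z$. Define the excess of the graph as the number of edges minus the number of vertices.

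*Step 2. The excess is less than $B$.* Otherwise, at least $z\kappa$ vertices have indegree at least two. For each of them, choose two distinct predecessors. Let $x_s,x_t$, with $s<t$, be the first listed points of these predecessors. Then $x_t$ is at distance more than $\rho_j$ from all points listed before it, and

$$|F_\zeta(x_t)-F_{\zeta'}(x_s)|\le5\rho_{j+1}$$

for some letters $\zeta,\zeta'$. A given $t$ arises from at most $z$ vertices. We thus obtain indices $t_1<\dots<t_\kappa$ and differences

$$\Phi_i=u_*\cdot\big(F_{\zeta_i}(x_{t_i})-F_{\zeta_i'}(x_{s_i})\big),$$

formed from words of length at most $k+1$.

Let $\psi_i$ be the linear test potential with center $x_{t_i}$, direction $u_*$, and radius $\rho_j/2$. Computing $\Phi_i$ requires the drift once at $x_{t_i}$, and otherwise only at points listed earlier. By (4), $D_{\psi_i}\Phi_i=-a$ and $D_{\psi_l}\Phi_i=0$ for $l>i$. This contradicts Lemma 3.1 with $L=L_j$.

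*Step 3. A random word is unlikely to follow the graph.* Only the final vertex can have outdegree zero. By Step 2, at most $B$ vertices have outdegree at least two.

Say that a word follows the graph if each point of its trajectory is within $\rho_{j+1}$ of a listed point, and the corresponding vertices form a directed path. From any position, consider repeating $B$ times a fixed letter with $W\ne0$. If $a_0$ is small, the resulting $B+1$ points are at mutual distances at least $c\epsilon>3\rho_{j+1}$. Either this trajectory leaves the graph, or it meets a vertex of outdegree at most one. At such a vertex, two letters with different values of $W$ lead to points at least $c\epsilon$ apart, so one of them leaves the graph.

Thus, some continuation of length at most $B+1$ always leaves the graph. A random word of length $k$ therefore follows it with probability at most $C_1e^{-c_1k}$.

*Step 4. Conclusion.* Suppose that $P(\mathcal C)>JC_1e^{-c_1k}$. We can then choose $B+2$ words of $\mathcal C$ in succession, so that no word follows the graph of its predecessors at any level that is clean for them.

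Take a level that is clean for the full list. It is clean for every initial part of the list, and the associated graphs are nested. Each word after the first adds an edge. Its first new edge starts at an old vertex, and each new vertex has a new outgoing edge because the final vertex is old. Hence, each such word increases the excess by at least one.

The first graph has excess at least $-1$, so the last has excess at least $B$. This contradicts Step 2. Since $J$ is polynomial in $k$, the lemma follows. □

The next lemma converts a bound for short trajectories into a statement about exponentially longer ones.

**Lemma 3.3.** Given $c_*,C_*>0$, there are $c,C>0$ with the following property. Let $a\le c$ and $\ell\le1/8$, and suppose that

$$P_x(|X_k-y|\le2\ell)\le C_*e^{-c_*k}\quad\text{for all }x,y\text{ and all }k\le k_*. \tag{10}$$

Let $n\ge2$ satisfy $C\log n\le k_*$. Let $S$ be a set of at most $\kappa n$ points, and let $|u|=1$. Then, with $P_x$-probability at least $1-Ce^{-cn}$, there is a test potential $\psi$ of radius at least $c\ell$, whose support misses $S$, such that

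$$|D_\psi(u\cdot X_n)|\ge ae^{-Cna}.$$

**Proof.** Put $\omega=c_*/8$ and $k(j)=\lceil\omega^{-1}\log j\rceil$. Let $k_0$ be a large constant, in particular such that $k(j)\le j$ for $j\ge k_0$. We may assume that $n$ is large compared with $k_0$. All times below lie in $[0,n)$.

Call $t$ isolated if $X_t$ is at distance more than $\ell$ from $S$ and from every $X_s$ with $|s-t|>k_0$. Call $t$ a return if $X_t$ is within $2\ell$ of $S$ or of some $X_s$ with $s<t-k_0$.

Suppose that no time is isolated. If a multiple $t$ of $k_0+1$ is not a return, there is an $s>t+k_0$ with $|X_s-X_t|\le\ell$, and this $s$ is a return. Two such multiples cannot share the same $s$, since the later one would then be a return. Hence, there are at least $n/(2k_0+2)$ returns.

Put $k_1=k(k_0)$ and $k_2=k(\kappa n)\le k_*$. For $k_1\le k\le k_2$ and $t\ge k$, let $\mathcal E(t,k)$ be the event that $X_t$ is within $2\ell$ of some $X_s$ with $k\le t-s\le e^{\omega k}$, or, when $k=k_2$, within $2\ell$ of $S$. By (10) and the Markov property,

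$$P\big(\mathcal E(t,k)\mid X_0,\dots,X_{t-k}\big)\le2C_*e^{-7\omega k}. \tag{11}$$

Every return $t\ge k_2$ satisfies $\mathcal E(t,k)$ for some $k$, and there are at least $n/(4k_0)$ such returns. A finite family of intervals has a disjoint subfamily covering at least half of its union. So there are disjoint intervals $(t-k,t]$, of total length at least $n/(8k_0)$, for all of which $\mathcal E(t,k)$ holds.

For a fixed disjoint family, the bounds (11) multiply. Summing over families, we get

$$P(\text{no isolated time})\le e^{-\omega n/(8k_0)}\Big(1+\sum_{k\ge k_1}2C_*e^{-6\omega k}\Big)^n\le\exp\Big(-\frac{\omega n}{8k_0}+\frac{C'n}{k_0^6}\Big),$$

where $C'$ does not depend on $k_0$. For large $k_0$, this is at most $e^{-cn}$.

Now let $t$ be isolated. At most $2k_0$ other points of the trajectory are within $\ell$ of $X_t$. We can therefore choose $\rho=2^{-i}\ell$, $1\le i\le2k_0+1$, so that no $X_s$ is at a distance in $(\rho,2\rho]$ from $X_t$. Let $\psi$ be the linear test potential with center $X_t$, radius $\rho$, and direction $u_t/|u_t|$.

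Only times with $|s-t|\le k_0$ contribute to (4). For these, $u_s\cdot u_t>0$ if $ak_0$ is small. All contributions thus have the same sign, and their sum has modulus at least $a|u_t|\ge ae^{-Cna}$. □

We shall need Lemma 3.3 for $n$ polynomial in $m$, and the range of $k$ in Lemma 3.2 is too short for this. One intermediate application extends the range.

**Lemma 3.4.** For all $x,y$ and all $k\le\log^2m$,

$$P_x(|X_k-y|\le e^{-m^4})\le Ce^{-ck}.$$

**Proof.** Let $k\ge2$, and let $\mathcal C$ be the set of words that realize the event. By Lemma 3.2, we may apply Lemma 3.3 with $\ell=e^{-m^3}/2$, $n=k$, and $u=u_*$.

Suppose that $P(\mathcal C)$ exceeds the bound $Ce^{-ck}$ in that lemma. Choose any $w_0\in\mathcal C$. Then choose $w_1,\dots,w_\kappa\in\mathcal C$ in succession, with test potentials $\psi_1,\dots,\psi_\kappa$ as in Lemma 3.3. At each stage, take for $S$ the points visited before time $k$ by the words already chosen.

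The differences $\Phi_i=u_*\cdot(X^{w_i}-X^{w_0})$ satisfy (9) with $L=m^3$. This contradicts Lemma 3.1. □

At intermediate frequencies, we cannot use perturbations fine enough to distinguish individual steps. We use occupation times instead.

**Lemma 3.5.** Let $J$ be a large integer and let $a\le J^{-23}$. There is an $n=n(a,J)$ with $na\le2J^{-17}$ such that, for all $\theta$, $x$, and unit vectors $u$, independent random words of length $n$ satisfy

$$P\big(\|D(u\cdot(X^w-X^{w'}))\|<e^{-\log^2J}\big)\le Ce^{-cJ}.$$

**Proof.** Put

$$\ell=J^{-11},\qquad n_2=\lfloor\ell^2/a\rfloor\ge J,\qquad n_1=J^4n_2,\qquad n=J(n_1+n_2).$$

Then $\tau=na\le2J^5\ell^2$. Divide a word into $J$ blocks, each consisting of $n_1$ letters followed by a short piece of $n_2$ letters.

Let $Y_t=x+\epsilon b\sum_{s<t}W_s$, and let $y_j$ be the position of $Y$ at the start of the $j$th piece. Let $\tilde Y$ be the walk obtained by reversing the order of the letters in that piece. It coincides with $Y$ outside the piece. Call the piece useful if:

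(i) both $Y$ and $\tilde Y$ stay within $\ell$ of $y_j$ during the piece;

(ii) $|a\sum_tu\cdot(Y_t-\tilde Y_t)|\ge c_1\ell^3$;

(iii) $|y_j-y_i|>3\ell$ for all $i<j$.

Reversing pieces does not change which pieces are useful.

In the Brownian limit, the expression inside the modulus in (ii), divided by $\ell^3$, becomes $b\int_0^1u\cdot(2W(s)-W(1))\,ds$. This is almost surely nonzero. By Donsker's theorem and compactness of the unit sphere, (i) and (ii) hold together with probability bounded below, if $c_1$ is small. They depend only on the letters of the piece.

Over the preceding $n_1$ steps, the first coordinate of $Y$ has an increment with standard deviation of order $J^2\ell$. By Chebyshev's inequality, this increment exceeds $1/4$ in modulus with probability $O(J^{-18})$. By the Berry–Esseen inequality, it lies in any given interval of length $6\ell$ with probability $O(J^{-2})$. Thus, given the earlier blocks, (iii) fails with probability $O(1/J)$. It follows that there are at least $cJ$ useful pieces, except with probability $e^{-cJ}$.

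Group the words into classes under reversal of useful pieces. A class with $k$ useful pieces consists of $2^k$ equally likely words. Take two of them that differ in piece $j$, and let $\psi$ be the quadratic test potential with center $y_j$, direction $u$, and radius $\ell$. Since $|X_t-Y_t|+|u_t-u|\le C\tau$, (4) gives

$$D_\psi(u\cdot X_n)=-a\sum_tu\cdot\nabla\psi(Y_t)+O(\tau^2/\ell).$$

The other useful pieces miss the support of $\psi$. Within piece $j$, we have $u\cdot\nabla\psi(y)=u\cdot(y-y_j)/\ell$. By (ii), the values of $D_\psi(u\cdot X_n)$ for the two words differ by at least

$$c_1\ell^2-C\ell^2/J\ge c_1\ell^2/2.$$

By Lemma 2.2, the vectors $D(u\cdot X^w)$ in one class are therefore more than $2e^{-\log^2J}$ apart. Given $w'$, at most one word $w$ in each class realizes the event in the statement. The claim follows. □

**Proposition 3.1.** There is a nonrandom $c>0$ such that the following holds for almost every $\theta$. For every integer $\alpha\ge1$ and every $T_0>0$, there is a $C=C(\theta,\alpha,T_0)$ with

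$$\sup_x|E_xe_\xi(X_n)|\le C|\xi|^{-\alpha}$$

whenever

$$a\le c/\alpha,\qquad n\ge T_0/a,\qquad1\le|\xi|\le e^{cn/\alpha}. \tag{12}$$

**Proof.** It suffices to treat a fixed $\alpha$ and large $R=|\xi|$. By the Markov property, the left side is nonincreasing in $n$. We may therefore prove the bound at any time $n'\le n$. Put $K=12(d+1)\alpha$. There are three ranges of stepsizes.

If $a\le R^{-\alpha-4}$, take $n'=\lceil T_0/a\rceil$. By (7) and (8), $E_xe_\xi(X_{n'})$ differs from $S_{n'a}e_\xi(x)$ by at most $CaR^4$. The smoothness of $p_{n'a}$ then gives the bound.

If $R^{-\alpha-4}\le a\le(\log R)^{-50}$, take $J=\lceil\log^2R\rceil$ and $n'=n(a,J)$. Lemma 3.5 gives (6) at time $n'$ for large $R$. Also, $n'a\to0$ as $R\to\infty$.

If $(\log R)^{-50}\le a\le c/\alpha$, take

$$m=\lfloor(\log R)^{1/5}\rfloor,\qquad n'=\lceil C_1K\log R\rceil,$$

where $C_1$ is a large nonrandom constant. For large $R$, we have $a\ge e^{-m}$ and $\log n'=o(\log^2m)$. By Lemma 3.4, we may apply Lemma 3.3 with $\ell=e^{-m^4}/2$, taking for $S$ the points visited by $w'$. Together with Lemma 2.2, this gives

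$$\|D\Phi\|\ge a\exp(-Cn'a-Cm^4\log m),$$

except with probability at most $R^{-K}$. Choosing $c$ small makes $n'a/\log R$ as small as we wish, independently of $\alpha$, and also ensures $n'\le n$. So (6) holds at time $n'$, for almost every $\theta$, all large $R$, all $x$, and all $a$ in this range.

For each $\xi$ and each of the last two ranges, take a grid of mesh $R^{-2\alpha-7}$ in $(\epsilon,x)$. Consider the event that, at some grid point, (6) holds but $|E_xe_\xi(X_{n'})|>R^{-\alpha}$. By Lemma 2.4 and Markov's inequality, its $\mathbf P$-probability is at most

$$C_\alpha R^{(2\alpha+7)(d+1)+2\alpha-K}\le C_\alpha R^{-2(d+1)}.$$

This is summable over $\xi\in Z^d$. For almost every $\theta$ and all large $R$, the desired bound therefore holds at every grid point.

For general $(\epsilon,x)$, take the nearest grid point in the same range and use its value of $n'$. This value is at most $n$ for large $R$. By Lemma 2.1, the Lipschitz constant of $E_xe_\xi(X_{n'})$ between the two points is at most

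$$CRn'e^{Cn'a}\le R^{\alpha+7}.$$

The additional error is at most $CR^{-\alpha}$. □

## 4. Main Results

Fix $\theta$ in the set of full measure given by Proposition 3.1. From now on, $C$ may depend on $\theta$ and $T_0$, while $c$ remains nonrandom. We first compare Fourier coefficients.

**Lemma 4.1.** Under (12), with a smaller value of $c$,

$$\sup_x|E_xe_\xi(X_n)-S_{na}e_\xi(x)|\le C_\alpha a|\xi|^{-\alpha}.$$

**Proof.** Put $R=|\xi|$. We may assume that $n\ge4$, since otherwise $R$ and $1/a$ are bounded. By (8), the difference equals

$$\sum_{k<n}E_xf_k(X_k),\qquad f_k=(Q-S_a)S_te_\xi,\quad t=(n-k-1)a.$$

Suppose first that $t\ge T_0/4$. Then $S_te_\xi$ differs from a constant by at most $C_\alpha e^{-\gamma t}R^{-\alpha}$ in $C^4$. Since $Q-S_a$ annihilates constants, (7) shows that these terms contribute at most $C_\alpha aR^{-\alpha}$ in total.

There are at most $C/a$ remaining terms, and each has $k\ge n/2$. The two bounds in (7) give, for every $j$,

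$$|\hat f_k(\nu)|\le C_ja^2\min\{R^{j+4}\langle\nu\rangle^{-j},\ \langle\nu\rangle^{j+4}R^{-j}\}.$$

Expand $E_xf_k(X_k)=\sum_\nu\hat f_k(\nu)E_xe_\nu(X_k)$. For $|\nu|>R^2$, use the first bound with $j=\alpha+2d+4$. For $|\nu|\le R^2$, use the second with $j=\alpha$, together with Proposition 3.1 for the exponent $\alpha+d+5$ and the time $T_0/2$. The proposition applies once $c$ is reduced by a factor depending only on $d$. Both sums are at most $C_\alpha a^2R^{-\alpha}$. □

We can now prove the local limit theorem announced in (3).

**Theorem 4.1.** Assume (A1) and (A2). There are nonrandom $c,a_0>0$ such that the following holds for almost every $\theta$. For every $T_0>0$, there is a $C$ such that

$$\left|\frac{P(X_n\in I)}{P(X(na)\in I)}-1\right|\le Ca$$

for every $a\le a_0$, every common initial law of (1) and (2), every $n\ge T_0/a$, and every coordinate cube $I\subset\mathbb T^d$ of side at least $e^{-cn}$.

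**Proof.** It is enough to start at a point $x$. Choose $c$ so that Lemma 4.1, with $\alpha=d+1$, applies for $|\xi|\le e^{4cn}$. Put $\sigma=e^{-2cn}$. Let $f$ be the convolution of the law of $X_n$ with a standard nonnegative mollifier of radius $\sigma$.

The Fourier coefficients of the mollifier are bounded by $\min\{1,C(\sigma|\xi|)^{-2d-1}\}$. These bounds sum to $O(\sigma)$ over $|\xi|>\sigma^{-2}$. Lemma 4.1 controls the remaining frequencies. Since $p_{na}(x,\cdot)$ is uniformly Lipschitz,

$$\|f-p_{na}(x,\cdot)\|_\infty\le C(a+\sigma).$$

Let $I^+$ and $I^-$ be obtained by moving each face of $I$ outward and inward by $\sigma$. Then

$$\int_{I^-}f\le P_x(X_n\in I)\le\int_{I^+}f.$$

The volumes of $I^\pm$ are $1+O(e^{-cn})$ times that of $I$. The density $p_{na}$ is bounded above and away from zero, and $e^{-cn}\le e^{-cT_0/a}\le Ca$. The claim follows. □

Write $\mathrm{KL}(\mu\|\mu')$ for the Kullback–Leibler divergence and $\mathcal L(X_n)$ for the law of $X_n$. Let $[\mu]_B$ be the law, under $\mu$, of the first $B$ binary digits of all coordinates.

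**Corollary 4.1.** For sufficiently small $a$, every initial law, every $n\ge T_0/a$, and every $B\le cn$,

$$\mathrm{KL}\big([\eta]_B\,\|\,[\mathcal L(X_n)]_B\big)+\mathrm{KL}\big([\mathcal L(X_n)]_B\,\|\,[\eta]_B\big)\le C(a^2+e^{-2\gamma na}).$$

**Proof.** By Theorem 4.1, the ratio of the two masses of each dyadic cube is bounded away from zero and infinity. It differs from 1 by at most $C(a+e^{-\gamma na})$. Now bound each divergence by the corresponding chi-square divergence. □

In the long run, no truncation of digits is needed.

**Theorem 4.2.** Assume (A1) and (A2). There is a nonrandom $c>0$ such that the following statements hold for almost every $\theta$.

(i) For every integer $r\ge0$ and every $a\le c/(r+1)$, each invariant law of (1) has a density $q_a\in C^r$, with

$$\|q_a-q\|_{C^r}\le C_ra.$$

(ii) For every sufficiently small $a$, the invariant law $\mu_a$ is unique, and $\mathcal L(X_n)\to\mu_a$ weakly for every initial law. Moreover,

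$$\mathrm{KL}(\eta\|\mu_a)+\mathrm{KL}(\mu_a\|\eta)\le Ca^2.$$

**Proof.** Let $\mathcal P$ be the set of probability measures on $\mathbb T^d$, and put $\Omega=\bigcap_n\mathcal PQ^n$. The sets in this intersection are nested and weakly compact, and $Q$ acts continuously on $\mathcal P$. Hence, $\Omega$ is nonempty and $\Omega Q=\Omega$. It contains every invariant law and every limit point of a sequence $\lambda_nQ^n$ with $\lambda_n\in\mathcal P$.

Each $\mu\in\Omega$ has the form $\lambda_nQ^n$ for every $n$. Letting $n\to\infty$ in Lemma 4.1 gives

$$|\hat\mu(\xi)-\hat q(\xi)|\le C_\alpha a|\xi|^{-\alpha},\qquad\xi\ne0.$$

The choice $\alpha=r+d+1$ proves (i), in fact for every element of $\Omega$.

Let $\Delta$ be the diameter of $\Omega$ in the total variation distance, normalized to be at most 1. For small $a$, we have $\Delta\le Ca<1$. Given $\mu,\mu'\in\Omega$, choose preimages of them under $Q^n$ that lie in $\Omega$. The Jordan decomposition of the difference of these preimages gives

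$$\mu-\mu'=t_n(\lambda_n^+-\lambda_n^-)Q^n,\qquad0\le t_n\le\Delta,\quad\lambda_n^\pm\in\mathcal P.$$

Along a subsequence, $t_n$ converges and the measures $\lambda_n^\pm Q^n$ converge weakly to elements of $\Omega$. The distance between $\mu$ and $\mu'$ is therefore at most $\Delta^2$. Thus, $\Delta\le\Delta^2$, which forces $\Delta=0$. This proves uniqueness and convergence.

The divergence bound follows from (i) with $r=0$, because $q$ is bounded away from zero. □

**Remark 4.1.** The resolution in Theorem 4.1 is optimal up to $c$. Started at a point, $X_n$ takes at most $z^n$ values, so some cube of side $z^{-n/d}/2$ has probability zero. The order $a$ is already that of the leading error term for smooth test functions (Ref. 5).

**Remark 4.2.** Some drifts must be excluded. If $h=0$, $M_k=0$, the coordinates of $W_k$ are fair signs, and $b\sqrt a$ is rational, then (1) has infinitely many finitely supported invariant laws. Nor can (A1) be relaxed to allow the arbitrary martingale differences of Ref. 1. Unbiased random rounding of $X_k+ah(X_k)$ to a grid of mesh comparable to $a$ is a bounded noise of that kind, and it confines the iterates to a fixed finite set.

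**Remark 4.3.** The proof does not identify a particular drift for which the theorems hold, and it does not track the dependence of the constants on $b$ or $d$. Finding a checkable condition on $h$ that implies (3) remains open.

## References

1. BORKAR, V. S., and MITTER, S. K., *A Strong Approximation Theorem for Stochastic Recursive Algorithms*, Journal of Optimization Theory and Applications, Vol. 100, pp. 499–513, 1999.
2. GELFAND, S. B., and MITTER, S. K., *Recursive Stochastic Algorithms for Global Optimization in $R^d$*, SIAM Journal on Control and Optimization, Vol. 29, pp. 999–1018, 1991.
3. RAGINSKY, M., RAKHLIN, A., and TELGARSKY, M., *Non-Convex Learning via Stochastic Gradient Langevin Dynamics: A Nonasymptotic Analysis*, arXiv:1702.03849, 2017.
4. LI, L., and WANG, Y., *A Sharp Uniform-in-Time Error Estimate for Stochastic Gradient Langevin Dynamics*, arXiv:2207.09304, 2022.
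5. TALAY, D., and TUBARO, L., *Expansion of the Global Error for Numerical Schemes Solving Stochastic Differential Equations*, Stochastic Analysis and Applications, Vol. 8, pp. 483–509, 1990.
6. HUNT, B. R., SAUER, T., and YORKE, J. A., *Prevalence: A Translation-Invariant "Almost Every" on Infinite-Dimensional Spaces*, Bulletin of the American Mathematical Society, Vol. 27, pp. 217–238, 1992.
7. CHENG, X., YIN, D., BARTLETT, P. L., and JORDAN, M. I., *Stochastic Gradient and Langevin Processes*, arXiv:1907.03215, 2019.
8. KONAKOV, V., and MAMMEN, E., *Local Limit Theorems for Transition Densities of Markov Chains Converging to Diffusions*, Probability Theory and Related Fields, Vol. 117, pp. 551–587, 2000.
9. BALLY, V., and REY, C., *Approximation of Markov Semigroups in Total Variation Distance*, Electronic Journal of Probability, Vol. 21, 2016.
10. ERDŐS, P., *On the Smoothness Properties of a Family of Bernoulli Convolutions*, American Journal of Mathematics, Vol. 62, pp. 180–186, 1940.
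11. SOLOMYAK, B., *On the Random Series $\sum\pm\lambda^n$ (an Erdős Problem)*, Annals of Mathematics, Vol. 142, pp. 611–625, 1995.
12. KITTLE, S., and KOGLER, C., *On $L^p$ Density of Self-Similar Measures and Bernoulli Convolutions*, arXiv:2611.17277, 2026.
13. LINDENSTRAUSS, E., and VARJÚ, P. P., *Random Walks in the Group of Euclidean Isometries and Self-Similar Measures*, Duke Mathematical Journal, Vol. 165, pp. 1061–1127, 2016.
14. SIMON, K., SOLOMYAK, B., and URBAŃSKI, M., *Invariant Measures for Parabolic IFS with Overlaps and Random Continued Fractions*, Transactions of the American Mathematical Society, Vol. 353, pp. 5145–5164, 2001.
15. BROWN, A., LEE, H., OBATA, D., and RUAN, Y., *Absolute Continuity of Stationary Measures*, Preprint, 2024.
16. BROWN, A., ESKIN, A., FILIP, S., and RODRIGUEZ HERTZ, F., *Absolute Continuity of Invariant Measures for Random Diffeomorphisms*, arXiv:2610.22654, 2026.
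17. DEWITT, J., and DOLGOPYAT, D., *Conservative Coexpanding on Average Diffeomorphisms*, arXiv:2503.06855, 2025.
18. TSUJII, M., *Fat Solenoidal Attractors*, Nonlinearity, Vol. 14, pp. 1011–1027, 2001.
19. AVILA, A., GOUËZEL, S., and TSUJII, M., *Smoothness of Solenoidal Attractors*, Discrete and Continuous Dynamical Systems, Vol. 15, pp. 21–35, 2006.
20. KALOSHIN, V. Y., and HUNT, B. R., *Stretched Exponential Estimates on Growth of the Number of Periodic Points for Prevalent Diffeomorphisms, I*, Annals of Mathematics, Vol. 165, pp. 89–170, 2007.
21. BRODER, A., and SHAMIR, E., *On the Second Eigenvalue of Random Regular Graphs*, Proceedings of the 28th Symposium on Foundations of Computer Science, pp. 286–294, 1987.
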